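# A Short Proof of Compactness for Unions of Regular Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a finite set of regular patterns and $Q$ a set of at most $k$ regular patterns, where variables stand for nonempty strings over an alphabet $\Sigma$. Let $S_2(P)$ consist of the strings obtained from $P$ by replacing each variable with one or two constants. The main theorem of Sato, Mukouchi and Zheng states that, for $k\ge3$ and $\sharp\Sigma\ge 2k-1$, the conditions (i) $S_2(P)\subseteq L(Q)$, (ii) each pattern in $P$ is an instance of a pattern in $Q$, and (iii) $L(P)\subseteq L(Q)$ are equivalent. We give a self-contained proof consisting of one lemma on strings and the inequality $(k-1)^2>k$. The same proof applies to every $k\ge1$ when $\sharp\Sigma\ge\max\{2k-1,k+2\}$.

## 1 Introduction

A regular pattern is a string of constants and variables in which no variable is repeated. Its language consists of the strings obtained by replacing the variables with nonempty constant strings. For example, the language of $xaby$ is $\Sigma^+ab\,\Sigma^+$, where $\Sigma$ is the alphabet of constants. Pattern languages go back to Angluin [1], and Shinohara [6] studied the efficient inference of the regular ones.

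A finite set $P$ of patterns describes the union $L(P)$ of their languages. We write $P\sqsubseteq Q$ if each member of $P$ is an instance of a member of $Q$. This is an easily tested sufficient condition for $L(P)\subseteq L(Q)$. The learning algorithm of Arimura, Shinohara and Otsuki [3] for unions of at most $k$ languages relies on the condition being necessary as well, a property known as compactness. Arimura and Shinohara [2] established compactness for $\sharp\Sigma\ge2k+1$. For $k\ge3$, Sato, Mukouchi and Zheng [5, Theorem 17] lowered the bound to the optimal value $2k-1$. Their theorem also says that it is enough to test the finite set $S_2(P)$, obtained by replacing each variable with one or two constants. Uemura and Sato [8] treated the variant in which variables may be erased, which we do not consider.

The proof in [5] passes through six lemmas (Lemmas 9, 10 and 13–16), a separate theorem for $\sharp\Sigma\ge2k+1$, and a case analysis of matchings in $k$ bipartite graphs. Two of these lemmas fail as printed; see Example 1 below. We claim no priority for noticing a gap. As we recall, Taketa et al. [7] reported an error in [5] and repaired the proof by a finer case analysis. We cite that work from memory and have not been able to consult its text.

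In this paper we replace all of these steps by one lemma and a count. Suppose that $p_1xp_2$ is not an instance of $q$, but becomes one when $x$ is replaced by a suitable constant. The lemma provides two constants $a,b$ such that every string $u$ of length one or two for which $p_1up_2$ is an instance of $q$

$$\text{begins with } a,\qquad\text{ends with } b,\qquad\text{or equals } ba.$$

In the table of all strings of length two, $q$ therefore accounts for at most one row, one column and one further cell. If $(\sharp\Sigma-k)^2>k$, then $k$ such patterns cannot account for the whole table.

Several ideas are taken from [5]. These are the elimination of one variable at a time by a pigeonhole argument, the joining of two partial matches at a variable (their Lemma 9), and the comparison of overlapping prefixes and suffixes (their Lemma 10). What we add is the description above. It is obtained by comparing every match with two extreme partial matches, and then applying the standard device of counting letters on both sides of a string equation. None of our proofs uses a result from the literature.

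## 2 Regular Patterns and Parses

Let $\Sigma$ be a finite set of at least two *constants*, and let $X$ be an infinite set of *variables*, disjoint from $\Sigma$. A *pattern* is a string over $\Sigma\cup X$, possibly the empty string $\varepsilon$. It is *regular* if no variable occurs in it twice. We write $|p|$ for the length of $p$ and $\sharp S$ for the size of a set $S$.

A pattern $p$ is an *instance* of $q$, written $p\preceq q$, if $p$ is obtained by substituting nonempty patterns for the variables of $q$. This relation is transitive. We put $L(q)=\{w\in\Sigma^*\mid w\preceq q\}$.

Let $q=c_1\cdots c_m$ be regular, where each $c_h$ is a single symbol. Its variables can be replaced independently of each other. Hence, for any pattern $p$, we have $p\preceq q$ if and only if

$$p=z_1\cdots z_m,\quad\text{where every } z_h \text{ is nonempty and } z_h=c_h \text{ whenever } c_h\in\Sigma .$$

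We call such a factorization a *parse* of $p$ by $q$, and we call $z_h$ the *block* of $c_h$.

Let $\mathcal{RP}^+$ be the class of nonempty finite sets of regular patterns, and $\mathcal{RP}^k$ the class of those with at most $k$ members. For $P,Q\in\mathcal{RP}^+$, put $L(P)=\bigcup_{p\in P}L(p)$, and write $P\sqsubseteq Q$ if each $p\in P$ is an instance of some $q\in Q$. The set $S_n(P)\subseteq L(P)$ consists of the strings obtained from members of $P$ by replacing each variable with a constant string of length between $1$ and $n$.

**Definition 1.** A finite subset $S$ of $L(P)$ is a *characteristic set* for $L(P)$ within $\mathcal{RPL}^k=\{L(Q)\mid Q\in\mathcal{RP}^k\}$ if every language in $\mathcal{RPL}^k$ that contains $S$ also contains $L(P)$. The class $\mathcal{RP}^k$ has *compactness with respect to containment* if, whenever $p$ is regular, $Q\in\mathcal{RP}^k$ and $L(p)\subseteq L(Q)$, some $q\in Q$ satisfies $L(p)\subseteq L(q)$.

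## 3 Substitutions of Length at Most Two

Fix a regular pattern $p=p_1xp_2$, where $x$ is a variable. We say that a regular pattern $q$ *covers* a string $u\in\Sigma\cup\Sigma^2$ if $p_1up_2\preceq q$. The term is used only for strings of length one or two.

**Lemma 2.** *Let $q$ be a regular pattern such that $p\not\preceq q$ and $q$ covers at least one constant. Then there are $a,b\in\Sigma$, not necessarily distinct, such that every string covered by $q$ begins with $a$, ends with $b$, or equals $ba$. In particular, $q$ covers at most two constants.*

*Proof.* Write $q=c_1\cdots c_m$ as a string of symbols, and define two sets of positions of $q$:

$$I=\{i\mid p_1c_i\preceq c_1\cdots c_i\},\qquad J=\{j\mid c_jp_2\preceq c_j\cdots c_m\}.$$

Given a covered string $u$, take a parse of $p_1up_2$ by $q$. Let the first symbol of $u$ lie in the block of $c_i$, and the last in the block of $c_j$. Then

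$$i\in I,\qquad j\in J,\qquad i\le j\le i+|u|-1. \tag{1}$$

Indeed, cutting the parse just after the first symbol of $u$ and replacing that symbol by $c_i$ gives a parse of $p_1c_i$ by $c_1\cdots c_i$. The argument for $j$ is symmetric.

Put $\ell=\min J$ and $r=\max I$. Applying (1) to a covered constant shows that these exist and that $\ell\le r$.

*The string $v=c_\ell\cdots c_r$ contains no variable.* Suppose that $c_h$ is a variable, where $\ell\le h\le r$. Since $r\in I$, some prefix of $p_1$ is an instance of $c_1\cdots c_{h-1}$. Since $\ell\in J$, some suffix of $p_2$ is an instance of $c_{h+1}\cdots c_m$. The part of $p$ between this prefix and this suffix contains $x$, so it is nonempty and can serve as the block of $c_h$. This gives $p\preceq q$, a contradiction.

*The constants $a=c_r$ and $b=c_\ell$ are as required.* Let $u$ be covered, with $i,j$ as in (1). If $i=r$, then $u$ begins with $a$. If $j=\ell$, then $u$ ends with $b$. So assume $i<r$ and $\ell<j$. As $j\le i+1$, we have $\ell\le i\le j\le r$. Thus $c_i,\dots,c_j$ are constants, $u=c_i\cdots c_j$, and

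$$v=s\,u\,t,\qquad\text{where } s=c_\ell\cdots c_{i-1}\ \text{ and }\ t=c_{j+1}\cdots c_r .$$

Since $i,r\in I$, the constant strings $s$ and $c_\ell\cdots c_{r-1}$ are both suffixes of $p_1$. The former is therefore a suffix of the latter, and so $v$ ends with $sa$. Since $j,\ell\in J$, both $t$ and $c_{\ell+1}\cdots c_r$ are prefixes of $p_2$, and so $v$ begins with $bt$.

If $|u|=2$, then $|bt|+|sa|=|v|$, and hence

$$s\,u\,t=bt\cdot sa .$$

Counting the occurrences of each constant on the two sides gives $u=ab$ or $u=ba$.

If $|u|=1$, then $j=i<r$, so $t=t'a$ for some string $t'$. Now $|bt'|+|sa|=|v|$, and hence $s\,u\,t'a=bt'\cdot sa$. The same count gives $u=b$. □

All three alternatives in the lemma are needed. The following patterns are taken, up to renaming, from [5, Example 2].

*Example 1.* Let $a,b,c$ be distinct constants, and let

$$p=x_1\,b\,x\,a\,x_2,\qquad q=x_1\,ba\,x_2 .$$

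Then $p\not\preceq q$. A string $u\in\Sigma\cup\Sigma^2$ is covered exactly when $ba$ occurs in $bua$, that is, when $u$ begins with $a$, ends with $b$, or equals $ba$.

This also exhibits the gap mentioned in Section 1. The covered strings $ac$, $cb$, $ba$ have distinct first symbols and distinct last symbols, yet $x_1bxyax_2\not\preceq q$, contrary to [5, Lemma 14 (ii)]. Likewise, replacing $x$ by any of $a$, $b$, $ay$ gives an instance of $q$ although $p\not\preceq q$, contrary to [5, Lemma 16 (i)]. □

## 4 Characteristic Sets and Compactness

We can now prove the main theorem. For $k\ge3$ its hypothesis is just $\sharp\Sigma\ge2k-1$, and the statement is exactly [5, Theorem 17]. The cases $k=2$ and $k=1$ require four and three constants respectively, and the former is [5, Theorem 21].

**Theorem 3.** *Let $k\ge1$ and $\sharp\Sigma\ge\max\{2k-1,k+2\}$. For $P\in\mathcal{RP}^+$ and $Q\in\mathcal{RP}^k$, the following are equivalent:*

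$$\text{(i) } S_2(P)\subseteq L(Q),\qquad\text{(ii) } P\sqsubseteq Q,\qquad\text{(iii) } L(P)\subseteq L(Q).$$

*Proof.* Transitivity of $\preceq$ gives (ii) ⇒ (iii), and $S_2(P)\subseteq L(P)$ gives (iii) ⇒ (i). For (i) ⇒ (ii) we use the following claim.

*Claim.* If a regular pattern $p_1xp_2$ is an instance of no member of $Q$, then the same holds for $p_1up_2$ for some $u\in\Sigma\cup\Sigma^2$.

*Proof of the claim.* We need a string $u$ covered by no member of $Q$. We may assume that every constant is covered, since otherwise we are done. By Lemma 2, any $k-1$ or fewer members cover at most $2k-2<\sharp\Sigma$ constants between them. So every $q\in Q$ must cover a constant, and Lemma 2 provides constants $a_q,b_q$ for it.

At least $(\sharp\Sigma-k)^2$ strings of length two begin with none of the $a_q$ and end with none of the $b_q$. Each $q\in Q$ covers at most one of these strings, namely $b_qa_q$. Since

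$$(\sharp\Sigma-k)^2\ \ge\ \max\{(k-1)^2,\,4\}\ >\ k,$$

one of them is covered by no member of $Q$. ■

If (ii) fails, some $p\in P$ is an instance of no member of $Q$. Applying the claim to its variables one after another, we reach a string in $S_2(P)$ that is an instance of no member of $Q$. Thus (i) fails. □

The second assertion of the next corollary recovers [5, Theorem 11].

**Corollary 4.** *Let $k\ge1$ and $P\in\mathcal{RP}^+$. If $\sharp\Sigma\ge\max\{2k-1,k+2\}$, then $S_2(P)$ is a characteristic set for $L(P)$ within $\mathcal{RPL}^k$. If $\sharp\Sigma\ge2k+1$, then $S_2(P)$ may be replaced by $S_1(P)$, both here and in Theorem 3.*

*Proof.* The first assertion is (i) ⇒ (iii) of Theorem 3. For the second, note that the members of $Q$ in the claim cover at most $2k<\sharp\Sigma$ constants, so $u$ can always be chosen in $\Sigma$. □

For completeness, we also derive the exact threshold for compactness [5, Theorem 20]. The counter-example below is that of [5, Example 1 and Lemma 19], adjusted to every alphabet size under the threshold.

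**Corollary 5.** *For $k\ge3$, compactness with respect to containment holds for $\mathcal{RP}^k$ exactly when $\sharp\Sigma\ge2k-1$.*

*Proof.* If $\sharp\Sigma\ge2k-1$, apply Theorem 3 with $P=\{p\}$. If $\Sigma=\{a,b\}$, compactness fails for $p=x$ and $Q=\{a,b,xy\}$.

It remains to consider $3\le\sharp\Sigma\le2k-2$. List the constants as $a_1,b_1,\dots,a_h,b_h$, followed by one more constant $c$ if $\sharp\Sigma$ is odd. Put

$$w_1=\varepsilon,\qquad w_{i+1}=w_ib_ia_iw_i\quad(1\le i\le h),\qquad w=w_{h+1},\qquad p=x_1wxwx_2 .$$

Let $Q$ consist of

$$q_0=x_1wxywx_2,\qquad q_i=x_1a_iw_ib_ix_2\quad(1\le i\le h),$$

together with $x_1cx_2$ if $\sharp\Sigma$ is odd. Then $\sharp Q=\lceil\sharp\Sigma/2\rceil+1\le k$.

For $1\le i\le h$, the string $w$ begins with $w_ib_i$ and ends with $a_iw_i$. So replacing $x$ in $p$ by $a_i$ or $b_i$ gives an instance of $q_i$. Replacing it by $c$ gives an instance of $x_1cx_2$, and replacing it by a string of length at least two gives an instance of $q_0$. Hence $L(p)\subseteq L(Q)$.

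On the other hand, $p$ is shorter than $q_0$ and does not contain $c$. Nor does $a_iw_ib_i$ occur in $w$. Indeed, $w$ consists of copies of $w_{i+1}$ separated by constants of index greater than $i$, and in $w_{i+1}$ the only $b_i$ precedes the only $a_i$. Thus $p\not\preceq q$ for every $q\in Q$. By Theorem 3 with $k=1$, it follows that $L(p)\not\subseteq L(q)$ for every $q\in Q$. □

## References

1. Angluin, D.: *Finding patterns common to a set of strings*, in Proceedings of the 11th Annual Symposium on Theory of Computing (1979) 130–141.
2. Arimura, H. and Shinohara, T.: *Compactness for unions of regular pattern languages*, RIMS Kôkyûroku **950** (1996) 246–249 (in Japanese).
3. Arimura, H., Shinohara, T. and Otsuki, S.: *Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data*, in Proceedings of the 11th Symposium on Theoretical Aspects of Computer Science, Lecture Notes in Computer Science **775** (1994).
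4. Mukouchi, Y.: *Characterization of pattern languages*, in Proceedings of the 2nd Workshop on Algorithmic Learning Theory (1991) 93–104. (Credited in [5] with the equivalence of (ii) and (iii) for single patterns.)
5. Sato, M., Mukouchi, Y. and Zheng, D.: *Characteristic sets for unions of regular pattern languages and compactness*, in Algorithmic Learning Theory (ALT 1998), Lecture Notes in Artificial Intelligence **1501** (1998) 220–233.
6. Shinohara, T.: *Polynomial time inference of pattern languages and its applications*, in Proceedings of the 7th IBM Symposium on Mathematical Foundations of Computer Science (1982) 191–209.
7. Taketa, N., Uchida, T., Shoudai, T., Matsumoto, S., Suzuki, Y. and Miyahara, T.: *Compactness of finite unions of regular patterns and regular patterns without adjacent variables*. (Cited from memory; bibliographic details not verified.)
8. Uemura, J. and Sato, M.: *Compactness and learning of classes of unions of erasing regular pattern languages*, in Algorithmic Learning Theory (ALT 2002), Springer (2002).
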